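\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\mH}{\mathcal{H}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\ds}{\delta_{\mathrm{src}}}
\newcommand{\dt}{\delta_{\mathrm{tgt}}}
\newcommand{\Hr}{\mathcal{H}_{\mathrm{route}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Dichotomy for Privacy-preserving Transfer Learning\\
with Application to Cross-organizational Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

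\begin{document}
\maketitle

\begin{abstract}
In privacy-preserving transfer learning, two organizations exchange differentially private messages, and the target organization then builds a model from these messages and its own raw data. If the model stays with the target, known lower bounds for private learning do not apply. Indeed, a trusted curator could teach the target any class of finite VC dimension without a single target label. In this paper, we determine what is possible without the curator. When the two populations may differ by a bounded covariate shift, however small, the answer is a dichotomy. A class of finite Littlestone dimension can be transferred with one purely private message, polynomially many samples and no target labels. For every other class, the excess risk with $k$ target labels is $\Omega(1/\sqrt{k})$, whatever the privacy budget $\epsilon$, the number of rounds, and the amounts of source data and unlabeled data. Even identical populations are not always enough: we give a class of VC dimension two on which an unlabeled target cannot beat random guessing. Finally, we obtain tight rates for linear classifiers under shift. In the noiseless case, an $(\epsilon,\delta)$-private message about $n$ records is worth $\Theta(n\delta)$ labeled records, for every $\epsilon$.
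\end{abstract}

\section{Introduction}

An organization with few labeled records would often like to learn from one that has many. Yao et al.~\cite{yao} study a typical case, in which a main hospital helps its branches to predict diabetes. The main hospital sends differentially private logistic models, and each branch adapts them to its own patients by stacking and hypothesis transfer. They prove that the procedure is private, and show by experiments that it can beat training at the branch alone. They also point out that transfer is hard to combine with privacy, and that earlier ways of combining private models need public data. This raises a basic question. \emph{For which learning problems can private messages from another organization replace one's own labels?}

Two neighboring questions have been answered. If the final model must itself be private, a class is learnable exactly when its Littlestone dimension is finite \cite{almm,blm}. If the target's unlabeled records are public, or are given to a trusted curator, finite VC dimension is enough \cite{bns,abm}. Cross-organizational learning lies between the two. Everything that leaves an organization has to be private, but the target may use its raw records freely in a model that it keeps. Private pre-training followed by local fine-tuning has this form.

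This freedom has real power. Thresholds on the line cannot be learned privately. Yet if the two populations are identical, the source can announce a noisy fraction of positive labels, and the target can cut its own sample at that quantile. One may hope that a longer conversation would cope with a mild difference between the populations, and with any VC class.

In this paper, we show that both hopes fail. Under any amount of covariate shift, private transfer either removes the need for target labels or leaves the usual $1/\sqrt{k}$ barrier in place, and the Littlestone dimension decides which (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Without shift, transfer still fails for a class of VC dimension two (Theorem~\ref{thm:route}). The lower bounds hold for all interactive protocols and all finite $\epsilon$. For noiseless linear classification they match the most naive protocol, which reveals each source record with probability $\delta$ (Theorem~\ref{thm:rates}).

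The main tool is a factorization. We show that the prediction made after any private conversation is approximately an inner product of two bounded vectors, one computed by each party. Neither the vectors nor their norms depend on the unknown distributions, and the norms do not depend on the size of the domain.

\medskip\noindent\textbf{Notation.}
We write $[L]=\{1,\dots,L\}$ and use boldface for vectors. For a tuple $i$ of distinct numbers, $\ord(i)$ is the permutation that sorts it. A class is a nonempty set $\mH\subseteq\{\pm1\}^{\mX}$. For a distribution $P$ on $\mX\times\{\pm1\}$, $P(x)$ is the marginal probability of $x$, and $\err_P(h)=P(h(x)\ne y)$. Logarithms are natural.

\section{Related Works}

\subsection{Differential Privacy}

\begin{definition}[\cite{dmns,dr}]
A randomized mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(S)\in E]\le e^{\epsilon}\Pr[M(S')\in E]+\delta$ for every event $E$ and all data sets $S,S'$ that differ by replacing one record. Privacy is \emph{pure} when $\delta=0$.
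\end{definition}

Revealing each of $n$ records independently with probability $\delta$ is $(0,\delta)$-private. For this reason, one normally requires $n\delta\ll1$.

\subsection{Privacy-preserving Learning}

The Littlestone dimension $\Ldim(\mH)$ is the largest depth of a complete binary tree, with nodes labeled by points and the two outgoing edges by $\pm1$, in which every branch is consistent with some $h\in\mH$. It is at least the VC dimension, and it is infinite for thresholds and linear classifiers. Its finiteness characterizes learning with $\delta>0$ \cite{almm,blm}; see \cite{ggkm,moranyan} for sample bounds. Pure privacy is more demanding, as its sample complexity is unbounded already at Littlestone dimension two \cite{fx}. We use two known facts.

\begin{proposition}[Shelah, Hodges; see \cite{almm}]\label{pr:order}
If $\Ldim(\mH)=\infty$, then for every $L$ there are $x_1,\dots,x_L\in\mX$ and $h_1,\dots,h_L\in\mH$ such that $h_t(x_i)=+1$ exactly when $i\le t$.
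\end{proposition}

The second fact is obtained by applying the conversion from privacy to replicability \cite{stable} to the private agnostic learner of \cite{ggkm,abms}.

\begin{proposition}[\cite{ggkm,abms,stable}]\label{pr:repl}
Let $\mH$ be a class on a finite domain and let $\gamma\in(0,1)$. There is a learner $\mathcal{A}_r$, with random seed $r$ and sample size $N=\mathrm{poly}(\Ldim(\mH),1/\gamma)$, such that for every $P$ and independent $S,S'\sim P^N$,
\[
\Pr[\mathcal{A}_r(S)\ne\mathcal{A}_r(S')]\le\gamma
\quad\text{and}\quad
\E\,\err_P(\mathcal{A}_r(S))\le\min_{h\in\mH}\err_P(h)+\gamma .
\]
\end{proposition}

There are several ways around the Littlestone barrier. One can use public unlabeled data \cite{bns,abm}, or restrict the marginal distributions in advance \cite{bsr}. One can also let the data holder see the query points and answer them privately \cite{nnsy,yan}. In each case, the party with the labels receives non-private information about the points to be classified. Our results concern the case where it receives none.

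\subsection{Multi-Party Data Learning}

The ensemble methods of \cite{hamm,pate} rely on public data. Private hypothesis transfer \cite{wang,yao} does not, and builds on private logistic regression \cite{cms}, whose guarantee depends on the norm of the reference model. Minimax rates for private transfer are known under parametric or smoothness assumptions \cite{li,auddy}. Polynomial separations between trust models for multitask learning are given in \cite{meta}. McGregor et al.~\cite{mcgregor} prove lower bounds for privately computing functions of two parties' inputs, such as the inner product. We adopt their notion of a private transcript, and ask which classes can be learned from independent samples. We are not aware of an earlier characterization in this model.

\section{Privacy-preserving Transfer}

We first define the model (Section~\ref{sec:model}). We then treat populations that may differ (Section~\ref{sec:shift}) and identical populations (Section~\ref{sec:noshift}), and apply the results to linear classifiers (Section~\ref{sec:linear}). All proofs are in Appendix~\ref{app}.

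\subsection{Tasks and Protocols}\label{sec:model}

Fix $\rho\ge1$ and put $\kappa=1-1/\rho$. A \emph{task} for $\mH$ consists of a source distribution $P$ and a target distribution $Q$ on $\mX\times\{\pm1\}$ with three properties: they have the same conditional law of $y$ given $x$; some $h^*\in\mH$ is a Bayes classifier for this law; and
\[
P(x)/\rho\le Q(x)\le\rho P(x)\quad\text{for all }x .
\]
The task is \emph{noiseless} if $y=h^*(x)$ almost surely. The source holds a sample $S$ of $n$ labeled records from $P$. The target holds a sample $T$ of $m$ records from $Q$, of which the first $k$ are labeled. All records are independent.

\begin{definition}
In a \emph{protocol}, the parties use private coins and exchange finite strings for any number of rounds, halting almost surely on every input. The protocol is \emph{private} if its transcript is $(\epsilon,\ds)$-differentially private in $S$ for every $T$, and $(\epsilon,\dt)$-differentially private in $T$ for every $S$. The target then computes a classifier $\hat h$ from the transcript, its records and its coins. The classifier need not be private and need not belong to $\mH$.
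\end{definition}

The parameters $\ds$ and $\dt$ enter our lower bounds only through
\[
\Delta=n\ds+m\dt .
\]
A \emph{one-way} protocol, in which only the source speaks, has $\dt=0$. The minimax excess risk is
\[
R(\mH)=\sup_{\text{finite }\mX_0\subseteq\mX}\ \ \inf_{\text{private protocols on }\mX_0}\ \ \sup_{\text{tasks on }\mX_0}\ \E\big[\err_Q(\hat h)-\err_Q(h^*)\big].
\]
Thus the protocol may know the finite domain, but the sample sizes may not grow with it. We write $R_0(\mH)$ when the tasks are restricted to be noiseless. We call $\mH$ \emph{transferable} if, for every $\alpha>0$, there are $n,m$ such that $R(\mH)\le\alpha$ with $k=0$, $\epsilon=1$ and $\Delta=0$.

Two benchmarks are useful for a class of VC dimension $v<\infty$. Working alone, the target attains excess risk $O(\sqrt{v/k})$. With a trusted curator, it attains any excess risk $\alpha$ with $k=0$ and $n,m=\mathrm{poly}(v,\rho,1/\alpha,1/\epsilon)$. The curator keeps one hypothesis for each labeling of $T$ by $\mH$, and selects among them by the exponential mechanism on $S$ \cite{mt,bns,abm}. The source then sees nothing, and what the target sees is purely private in $S$.

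\subsection{Transfer with Covariate Shift}\label{sec:shift}

For a class of finite Littlestone dimension, the source could send a privately learned model, but in general this requires $\delta>0$. Algorithm~\ref{alg} sends a hash of the model instead, and the target uses its unlabeled records to invert the hash. Voting over runs of a replicable learner is taken from \cite{gkm,stable}, and running a learner on all labelings of a sample from \cite{hklm}.

\begin{algorithm}[ht]
\caption{Privacy-preserving transfer by hashing.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE privacy budget $\epsilon$, learner $\mathcal{A}_r$ with sample size $N$, integers $B$ and $M$;\\
\textbf{(source)}
\STATE draw the seed $r$ and a uniformly random function $c:\{\pm1\}^{\mX_0}\to[M]$;
\STATE split $S$ into blocks $S_1,\dots,S_B$ of size $N$, and let $w(z)=|\{b:c(\mathcal{A}_r(S_b))=z\}|$;
\STATE draw $z\in[M]$ with probability proportional to $\exp(\epsilon w(z)/2)$, and send $(r,c,z)$;\\
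\textbf{(target)}
\STATE let $\mathcal{L}$ be the set of outputs of $\mathcal{A}_r$ on all length-$N$ subsequences of $T$, under all labelings;
\RETURN some $\hat h\in\mathcal{L}$ with $c(\hat h)=z$, or any classifier if there is none.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{1). Finite Littlestone Dimension.}

\begin{theorem}\label{thm:upper}
Let $\Ldim(\mH)<\infty$, $\rho\ge1$ and $\alpha,\epsilon\in(0,1]$. Algorithm~\ref{alg} is one-way and $(\epsilon,0)$-private. For suitable $n,m\le\mathrm{poly}(\Ldim(\mH),\rho,1/\alpha,1/\epsilon)$ and $k=0$, its expected excess risk is at most $\alpha$ on every task.
\end{theorem}

\noindent\textbf{2). Infinite Littlestone Dimension.}
The following is our main result.

\begin{theorem}\label{thm:lower}
Let $\Ldim(\mH)=\infty$ and $\rho>1$. For all $n$, $m$ and $\epsilon<\infty$:
\begin{enumerate}
\item[(a)] if $k=0$, then $R_0(\mH)\ge(\kappa-\Delta)/2$;
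\item[(b)] for every $k$, if $\Delta\le\kappa/2$, then $R(\mH)\ge\kappa^2/(64\sqrt{k+1})$.
\end{enumerate}
\end{theorem}

Together, the two theorems give the dichotomy.

\begin{corollary}\label{cor:main}
For every class $\mH$ and every $\rho>1$, the following are equivalent:
(i) $\Ldim(\mH)<\infty$;
(ii) $\mH$ is transferable;
(iii) $R(\mH)=o(1/\sqrt{k})$ for some choice of $n,m,\epsilon,\ds,\dt$ as functions of $k$ with $\Delta\le\kappa/2$.
\end{corollary}

The proof of Theorem~\ref{thm:lower} has two main steps. First, we write the target's expected prediction as a bounded inner product, up to an error of about $\Delta$ (Lemma~\ref{lem:factor}). To do so, each party uses extra records of its own to imitate the other. Related links between privacy, information and discrepancy appear in \cite{mcgregor,bw}, for a fixed input distribution. We need one factorization for all tasks, because the hard task is chosen afterwards.

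Second, we show that on a suitable subset of an ordered domain, a bounded inner product cannot detect how the two samples interleave (Lemma~\ref{lem:exchange}). The use of Ramsey's theorem follows \cite{almm}, and the remaining argument is a finite form of the stability of Hilbert space \cite{km}. In effect, the parties can then discuss only ranks within their own samples, and covariate shift changes the meaning of a rank.

\begin{remark}
Part (a) is exact for thresholds when $\Delta=0$ and $n,m\to\infty$. If the source has a fraction $p$ of positives, the target's fraction lies in $[p/\rho,\,p/\rho+\kappa]$. Cutting at the middle of this range, with ties broken at random, gives error at most $\kappa/2$. The case $m=0$ of part (a) recovers the impossibility of private learning in \cite{almm}.
\end{remark}

\begin{remark}
R\'enyi and concentrated differential privacy imply $(\epsilon,\delta)$-privacy for every $\delta>0$ with some finite $\epsilon$. Hence our lower bounds apply to them with $\Delta=0$. They also apply to any number of helping organizations, which can be merged into one source, along with any server that they trust.
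\end{remark}

\subsection{Transfer without Covariate Shift}\label{sec:noshift}

When $\rho=1$, ranks mean the same to both parties, and more classes become transferable.

\begin{proposition}\label{pr:stack}
Let $\rho=1$ and fix $s$. Suppose that on each finite subdomain there are real features $f_1,\dots,f_s$ such that every $h\in\mH$ is a Boolean function of $s$ thresholds $\mathbf{1}[f_i(x)\le t_i]$. Then $\mH$ is transferable. In particular, all classes of VC dimension one are transferable, and so is the class of paths in any forest.
\end{proposition}

However, this does not extend to VC dimension two. For each $L\ge2$, let $G_L$ be a finite regular graph with degree at least $L^3$ and girth greater than $L^3$, whose random walk operator has norm at most $1/L$ on functions of mean zero. Such graphs exist by \cite{lps}: for each prime $p\equiv1\pmod 4$, there are $(p+1)$-regular graphs of arbitrarily large girth for which this norm is at most $2\sqrt p/(p+1)$.

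A \emph{route} is a path in some $G_L$ with at most $L$ vertices. The class $\Hr$ lives on the disjoint union of the vertex sets. It has one hypothesis for each route, equal to $+1$ on the route and $-1$ elsewhere. Two vertices are the ends of at most one route. Hence, among three vertices of a route, the outer two cannot be labeled $+1$ without the middle one, and the VC dimension is at most two. This is the standard argument for unique shortest paths \cite{adfgw}.

\begin{theorem}\label{thm:route}
Let $\rho\ge1$ and $k=0$. For all $n$, $m$ and $\epsilon<\infty$, we have $R_0(\Hr)\ge(1-\Delta)/2$. The hard tasks have $P=Q$.
\end{theorem}

In the hard task, the positive points lie on one random walk and the negative points on another. The target can separate the two groups on its own, and lacks only one bit: which group is positive. Since the parties cannot detect how their samples interleave, the source might as well have sampled from the beginnings of the walks and the target from their ends. In an expander, these two parts are almost uncorrelated.

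Thus, even for identical populations, a trusted curator can make the difference between bounded and unbounded sample complexity. Moreover, the obstruction is global.

\begin{corollary}\label{cor:local}
Let $\rho=1$. For every $t$, there is a non-transferable class whose restriction to any $t$ points is contained in the restriction of a class of paths in a forest. Consequently, transferability at $\rho=1$ is not characterized by the finiteness of any dimension for which ``$\dim(\mH)\ge j$'' means that $\mH$ contains one of finitely many finite patterns.
\end{corollary}

The VC and Littlestone dimensions are both of this kind.

\subsection{Application to Linear Classifiers}\label{sec:linear}

We now measure the value of a private source in units of target labels. For a class $\mH$, let $\mH^{\oplus d}$ be the class on $d$ disjoint copies of $\mX$ and one extra point. Its hypotheses use an arbitrary member of $\mH$ on each copy, and label the extra point $-1$.

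\begin{theorem}\label{thm:rates}
Consider either of the following classes of VC dimension at most $2d$:
\begin{enumerate}
\item[(i)] the linear classifiers on the unit ball of $\mathbb{R}^{2d}$, which predict $+1$ when $\mathbf{w}^\top\mathbf{x}>0$, with $\rho>1$ and $\theta=\kappa$;
\item[(ii)] $\Hr^{\oplus d}$, with $\rho\ge1$ and $\theta=1$.
\end{enumerate}
For all $n,m,k,\ds,\dt$ and $\epsilon<\infty$,
\[
\frac{\theta^3}{256}\min\Big\{1,\frac{d}{k+\Delta}\Big\}\ \le\ R_0(\mH)\ \le\ \frac{4\rho d}{k+n\ds}.
\]
If $\Delta\le\theta d/2$, then, for an absolute constant $C_1$,
\[
\frac{\theta^2}{64}\min\Big\{1,\sqrt{d/k}\Big\}\ \le\ R(\mH)\ \le\ C_1\sqrt{d/k}.
\]
The upper bounds are attained by one-way protocols.
\end{theorem}

For fixed $\rho$ and one-way protocols, the noiseless rate is therefore $\Theta(\min\{1,d/(k+n\ds)\})$. It does not depend on $\epsilon$ or on the number of unlabeled records. Under pure privacy, both rates are those of a target that has no source at all.

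The lower bounds allow any output, including a stack of logistic models. They are consistent with the guarantees of \cite{cms,yao}, which depend on the norm of the reference model. They show that an assumption of this kind cannot be removed by a better ensemble, by more interaction, or by unrestricted fine-tuning at the target.

\section{Conclusion}

In this paper, we characterize when private messages from another organization can replace labeled data. Under covariate shift, they can do so exactly for classes of finite Littlestone dimension, and one purely private message is then enough. Without shift, more classes are transferable, but some classes of VC dimension two are not. Our results are information-theoretic and concern the worst case. The hard domains come from Ramsey's theorem and are very large, and Algorithm~\ref{alg} is not computationally efficient. Sharp bounds in terms of the domain size are left for future work.

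{\small
\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem{adfgw} I. Abraham, D. Delling, A. Fiat, A. Goldberg, and R. Werneck. VC-dimension and shortest path algorithms. In \emph{ICALP}, 2011.
\bibitem{meta} M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, and J. Ullman. Privacy in metalearning and multitask learning: Modeling and separations. Preprint, 2024.
\bibitem{abm} N. Alon, R. Bassily, and S. Moran. Limits of private learning with access to public data. In \emph{NeurIPS}, 2019.
\bibitem{abms} N. Alon, A. Beimel, S. Moran, and U. Stemmer. Closure properties for private classification and online prediction. In \emph{COLT}, 2020.
\bibitem{almm} N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.
\bibitem{auddy} A. Auddy, T. Cai, and A. Chakraborty. Minimax and adaptive transfer learning for nonparametric classification under distributed differential privacy constraints. Preprint, 2024.
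\bibitem{bns} A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. In \emph{RANDOM}, 2013.
\bibitem{bsr} M. Blanchard, A. Shetty, and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.
\bibitem{bw} M. Braverman and O. Weinstein. A discrepancy lower bound for information complexity. In \emph{RANDOM}, 2012.
\bibitem{stable} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.
\bibitem{blm} M. Bun, R. Livni, and S. Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.
\bibitem{cms} K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 2011.
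\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{dr} C. Dwork and A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
\bibitem{fx} V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM J. Comput.}, 2015.
\bibitem{ggkm} B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.
\bibitem{gkm} B. Ghazi, R. Kumar, and P. Manurangsi. User-level differentially private learning via correlated sampling. In \emph{NeurIPS}, 2021.
\bibitem{hamm} J. Hamm, Y. Cao, and M. Belkin. Learning privately from multiparty data. In \emph{ICML}, 2016.
\bibitem{hlp} G. Hardy, J. Littlewood, and G. P\'olya. \emph{Inequalities}. Cambridge University Press, 1934.
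\bibitem{hlw} D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 1994.
\bibitem{hklm} M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In \emph{COLT}, 2022.
\bibitem{km} J.-L. Krivine and B. Maurey. Espaces de Banach stables. \emph{Israel J. Math.}, 1981.
\bibitem{li} M. Li, Y. Tian, Y. Feng, and Y. Yu. Federated transfer learning with differential privacy. Preprint, 2024.
\bibitem{lps} A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. \emph{Combinatorica}, 1988.
\bibitem{mcgregor} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In \emph{FOCS}, 2010.
\bibitem{mt} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{moranyan} S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
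\bibitem{nnsy} M. Naor, K. Nissim, U. Stemmer, and C. Yan. Private everlasting prediction. arXiv:2305.09579, 2023.
\bibitem{pate} N. Papernot, M. Abadi, \'U. Erlingsson, I. Goodfellow, and K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. In \emph{ICLR}, 2017.
\bibitem{rrst} R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In \emph{FOCS}, 2016.
\bibitem{wang} Y. Wang, Q. Gu, and D. Brown. Differentially private hypothesis transfer learning. In \emph{ECML-PKDD}, 2018.
\bibitem{yan} C. Yan. Private prediction via shrinkage. arXiv:2602.05219, 2026.
\bibitem{yao} Q. Yao, X. Guo, J. Kwok, W.-W. Tu, Y. Chen, W. Dai, and Q. Yang. Privacy-preserving stacking with application to cross-organizational diabetes prediction. In \emph{IJCAI}, 2019. arXiv:1811.09491.
\end{thebibliography}
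}

\appendix
\section{Proof}\label{app}

\noindent\textbf{Notation.}
All Hilbert spaces are real. On a noiseless task, the excess risk is $\err_Q(\hat h)=(1-\E_Q[y\hat h(x)])/2$.

\subsection{Theorem~\ref{thm:upper}}

\begin{proof}
Changing one record changes each count $w(z)$ by at most one. Step~3 is thus an exponential mechanism and is $(\epsilon,0)$-private \cite{mt}. The pair $(r,c)$ is independent of the data. It can be sent as a finite string, since on a finite domain there are only finitely many maps $\mathcal{A}_r$ and $c$.

Put $\gamma=\alpha/(11\rho)$, take $\mathcal{A}_r$ and $N$ from Proposition~\ref{pr:repl}, and set
\[
m=\lceil 8\rho(N+\log(1/\gamma))\rceil,\quad
M=\lceil3^m/\gamma\rceil,\quad
B=\lceil72\log(M/\gamma)/\epsilon\rceil,\quad n=BN .
\]
Let $h_r$ be a most likely value of $\mathcal{A}_r(S_1)$ given $r$, and let $\pi_r=\Pr[\mathcal{A}_r(S_1)\ne h_r\mid r]$. Two independent runs agree with probability at most $1-\pi_r$, so $\E\pi_r\le\gamma$. It follows that $h_r$ has expected excess risk at most $2\gamma$ under $P$. Since $h^*$ is a Bayes classifier, the excess risks under $P$ and $Q$ are integrals of the same nonnegative function of $x$. Hence $h_r$ has expected excess risk at most $2\rho\gamma$ under $Q$. It remains to bound $\Pr[\hat h\ne h_r]$.

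By Markov's inequality, $\pi_r\le1/4$ except with probability $4\gamma$. In that case, Hoeffding's inequality gives $w(c(h_r))\ge2B/3$ except with probability $e^{-B/72}\le\gamma$. Step~3 then selects $z=c(h_r)$ except with probability $Me^{-\epsilon B/6}\le\gamma$.

For the analysis only, accept each point $x$ of $T$ with probability $P(x)/(\rho Q(x))$, and label it from the conditional law. Each point is accepted with probability $1/\rho$, and the accepted records are independent draws from $P$. By the Chernoff bound, fewer than $N$ are accepted with probability at most $e^{-m/(8\rho)}\le\gamma$. Thus $h_r\in\mathcal{L}$ except with probability $2\gamma$.

Finally, $|\mathcal{L}|\le3^m$, and $c$ is independent of $(\mathcal{L},h_r)$. Another member of $\mathcal{L}$ therefore has the same hash as $h_r$ with probability at most $\gamma$. In total, $\Pr[\hat h\ne h_r]\le9\gamma$, and the expected excess risk is at most $(2\rho+9)\gamma\le\alpha$.
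\end{proof}

\subsection{Theorem~\ref{thm:lower}}

We first prove three lemmas, which are also used for Theorems~\ref{thm:route} and~\ref{thm:rates}.

\begin{lemma}\label{lem:factor}
Given $n,m,\epsilon,\rho$ and $\gamma\in(0,1)$, there are an integer $s$ and a number $\Gamma\ge1$ with the following property. Take any private protocol on any finite domain, with $k=0$ and $\Delta\le1$. There are maps $\vu$ on labeled $s$-tuples and $\vv$ on unlabeled $s$-tuples, with values in the unit ball of a Hilbert space, such that $f=\Gamma\langle\vu,\vv\rangle$ always lies in $[-1,1]$ and, for every task,
\[
\E[y\hat h(x)]\le\E\big[y_s\,f(\tilde S,(x_1,\dots,x_s))\big]+\Delta+\gamma .
\]
Here $\tilde S\sim P^s$, and $(x,y),(x_1,y_1),\dots,(x_s,y_s)$ are independent draws from $Q$.
\end{lemma}

\begin{proof}
Given the earlier messages, each message depends only on its sender's input and coins. The probability of a transcript $\tau$ on input $Z=(S,T)$ therefore factors as
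\begin{equation}\label{eq:rect}
p(\tau\mid Z)=A(\tau,S)B(\tau,T),\qquad \sum\nolimits_\tau A(\tau,S)B(\tau,T)=1\quad\text{for all }S,T,
\end{equation}
with $A,B\ge0$. For the same reason, $\phi(\tau,T,x)=\E[\hat h(x)\mid\tau,S,T]\in[-1,1]$ does not depend on $S$. Put
\[
N=n+m,\quad C=1+2/\gamma,\quad K=(2\rho Ce^\epsilon)^N,\quad J=\lceil2K/\gamma\rceil,\quad W=2^nJ^2 .
\]

\emph{Step 1: the transcript is not much more likely on its own input than on average.}
This is a crude max-information bound, in the spirit of \cite{rrst}. Fix a task, and let $p_i$ be the law of $\tau$ given the first $i$ records of $Z$. Let $\delta_i$ be $\ds$ or $\dt$, according to the owner of record $i$. Averaging the privacy inequality over the later records and a fresh copy of record $i$ gives $p_i(E)\le e^\epsilon p_{i-1}(E)+\delta_i$ for every $E$. For $E=\{\tau:p_i(\tau)>Ce^\epsilon p_{i-1}(\tau)\}$, this yields $p_i(E)\le p_i(E)/C+\delta_i$, so $p_i(E)\le(1+\gamma/2)\delta_i$. By a union bound over $i$, the event
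\begin{equation}\label{eq:good}
p(\tau\mid Z)\le(Ce^\epsilon)^Np_0(\tau)
\end{equation}
fails with probability at most $\Delta+\gamma/2$.

\emph{Step 2: each party imitates the other.}
For $j\in[J]$, let $U_j$ consist of $n$ fresh unlabeled points from $Q$, and let $S'_j$ be $U_j$ with uniformly random labels. Let $T'_j$ consist of $m$ fresh unlabeled points from $P$. Let $\mu'$ be the law of $Z'_j=(S'_j,T'_j)$. The law of $Z$ is pointwise at most $(2\rho)^N\mu'$. On the event \eqref{eq:good}, the joint probability of $(Z,\tau)$ is therefore at most $K\mu'(Z)p_0(\tau)$.

If $(Z,\tau)$ had law $\mu'\times p_0$, then $Z,Z'_1,\dots,Z'_J$ would be exchangeable given $\tau$. Consequently,
\[
\Pr\Big[\eqref{eq:good}\text{ holds and }p(\tau\mid Z)>\max_jp(\tau\mid Z'_j)\Big]\le\frac{K}{J+1}\le\frac\gamma2 .
\]
Define
\[
\bar A(\tau)=\frac1{2^nJ}\sum_{j=1}^J\sum_{c\in\{\pm1\}^n}A(\tau,(U_j,c)),\qquad
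\bar B(\tau)=\frac1J\sum_{j=1}^JB(\tau,T'_j).
\]
Then $p(\tau\mid Z'_j)\le W\bar A(\tau)\bar B(\tau)$ for every $j$. Abbreviating $A=A(\tau,S)$ and $B=B(\tau,T)$, we obtain
\begin{equation}\label{eq:dom}
\Pr[AB>W\bar A\bar B]\le\Delta+\gamma .
\end{equation}
Note that $A$ and $\bar B$ are functions of draws from $P$, while $B$ and $\bar A$ are functions of unlabeled draws from $Q$. By \eqref{eq:rect}, $\sum_\tau A\bar B=\sum_\tau\bar AB=1$.

\emph{Step 3: the vectors.}
Let $s=NJ+1$. Read $S,T'_1,\dots,T'_J$ from disjoint parts of $\tilde S$. Read $T,U_1,\dots,U_J$ from disjoint parts of $(x_1,\dots,x_{s-1})$. We work in the space of square-integrable functions of $(\tau,t)$, with counting measure in $\tau$ and Lebesgue measure in $t\in\mathbb{R}$. Set
\[
\vu_0(\tau,t)=Ae^{t/2}\,\mathbf{1}[Ae^t\le W\bar B],\qquad
\vv_0(\tau,t)=\phi(\tau,T,x_s)\,Be^{-t/2}\,\mathbf{1}[B/e\le\bar Ae^t\le B].
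\]
These definitions do not involve the task. Integrating over $t$ gives
\[
\|\vu_0\|^2\le W\sum\nolimits_\tau A\bar B=W,\qquad
\|\vv_0\|^2\le e\sum\nolimits_\tau\bar AB=e .
\]
Take $\vu=\vu_0/\sqrt W$, $\vv=\vv_0/\sqrt e$ and $\Gamma=\sqrt{eW}$. Then
\[
f=\langle\vu_0,\vv_0\rangle=\sum_{\tau:\,AB>0}AB\,\phi(\tau,T,x_s)\,\chi_\tau ,
\]
where $\chi_\tau$ is the length of the set of $t$ on which both indicators equal one.

When $B>0$, the second indicator defines an interval of length one if $\bar A>0$, and the empty set otherwise. So $\chi_\tau\in[0,1]$, and $|f|\le1$ by \eqref{eq:rect}. If $0<AB\le W\bar A\bar B$, then $\bar A>0$, and on that interval $Ae^t\le AB/\bar A\le W\bar B$. In this case $\chi_\tau=1$.

Replacing every $\chi_\tau$ by one turns $f$ into $\E[\hat h(x_s)\mid S,T,x_s]$. By \eqref{eq:dom}, the expected absolute change is at most $\Delta+\gamma$.
\end{proof}

\begin{lemma}\label{lem:exchange}
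Given positive integers $s,r,\ell$ and $\xi>0$, the following holds for all sufficiently large $L$. Let $\vu_i^c$ and $\vv_j$, for $c\in[r]$ and $i,j\in[L]^s$, lie in the unit ball of a Hilbert space. There are a set $I\subseteq[L]$ of size $\ell$ and a function $g$ such that
\[
\big|\langle\vu_i^c,\vv_j\rangle-g(c,\ord(i),\ord(j))\big|\le\xi
\]
whenever the $2s$ entries of $i$ and $j$ are distinct elements of $I$.
\end{lemma}

\begin{proof}
Put $\zeta=\xi/(3s^2+1)$, and choose $J$ with $\log J-1\ge\pi/\zeta$. Color each $2s$-element subset of $[L]$ by the list of numbers $\langle\vu_i^c,\vv_j\rangle$, rounded to multiples of $\zeta$, over all $c$ and all $(2s)!$ arrangements of the subset as a pair $(i,j)$. The number of colors is bounded independently of $L$. By Ramsey's theorem, for large $L$ there is a homogeneous set $I$ of size $\max\{\ell,J+2s\}$. On this set, $\langle\vu_i^c,\vv_j\rangle$ is within $\zeta$ of a number $G(c,\sigma)$, where $\sigma$ is the joint ordering of the $2s$ entries.

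Suppose that in $\sigma$ an entry of $i$ lies immediately below an entry of $j$, and let $\sigma'$ be the ordering with these two exchanged. Fix the other $2s-2$ entries in $I$, leaving $J$ elements $t_1<\dots<t_J$ of $I$ in the gap where the two entries belong. Let $\mathbf{a}_p$ be $\vu_i^c$ with its free entry equal to $t_p$, and let $\mathbf{b}_q$ be $\vv_j$ with its free entry equal to $t_q$. Then $\langle\mathbf{a}_p,\mathbf{b}_q\rangle$ is within $\zeta$ of $G(c,\sigma)$ for $p<q$, and within $\zeta$ of $G(c,\sigma')$ for $p>q$.

Hilbert's inequality \cite{hlp} states that the matrix with entries $1/(q-p)$ and zero diagonal has operator norm at most $\pi$. Applying it in each coordinate, followed by the Cauchy--Schwarz inequality, gives
\[
\pi J\ \ge\ \Big|\sum_{p\ne q}\frac{\langle\mathbf{a}_p,\mathbf{b}_q\rangle}{q-p}\Big|\ \ge\ \big(|G(c,\sigma)-G(c,\sigma')|-2\zeta\big)\sum_{p<q}\frac1{q-p}.
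\]
The last sum is at least $J(\log J-1)$. Hence $|G(c,\sigma)-G(c,\sigma')|\le3\zeta$.

At most $s^2$ such exchanges move all entries of $i$ below all entries of $j$, and they preserve $\ord(i)$ and $\ord(j)$. Let $g$ be the value of $G$ at this final ordering. The total error is at most $(3s^2+1)\zeta=\xi$. Any $\ell$ elements of $I$ now have the required property.
\end{proof}

The last lemma accounts for target labels. Diluting a hard distribution in this way follows \cite{abm}.

\begin{lemma}\label{lem:dilute}
Let $0<q\le1/d$ and $0<\beta\le1$. Suppose that $R_0(\mH)\ge a$ with sample sizes $n,m$, no target labels, and privacy parameters $\epsilon,q\ds,q\dt$. Then, with sample sizes $n,m$, with $k$ target labels, and with privacy parameters $\epsilon,\ds,\dt$,
\[
R(\mH^{\oplus d})\ge dq\beta\big(a-\beta\sqrt{kq}\big).
\]
If $\beta=1$, the same bound holds for $R_0(\mH^{\oplus d})$. If $d=q=1$, it holds for $R(\mH)$.
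\end{lemma}

\begin{proof}
Fix $a'<a$, and take a finite subdomain on which every protocol with the first set of parameters has worst-case error at least $a'$. The noiseless tasks on this subdomain form a compact set, and the error of each protocol is a continuous function on it. These functions form a convex set, because the source can choose between two protocols at random and announce its choice. By the minimax theorem, there is a prior $\Pi$ on noiseless tasks under which every such protocol has average error at least $a'$.

Draw $(P_1,Q_1),\dots,(P_d,Q_d)$ independently from $\Pi$. Let $P$ put mass $q$ on the $j$th copy, distributed as $P_j$ with each label flipped with probability $(1-\beta)/2$. Put the remaining mass on the extra point, with label $-1$. Define $Q$ from the $Q_j$ in the same way. This is a task for $\mH^{\oplus d}$. It is noiseless if $\beta=1$, and it avoids the extra point if $dq=1$. The excess risk of $\hat h$ is at least
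\begin{equation}\label{eq:sum}
q\beta\sum\nolimits_{j=1}^d\err_{Q_j}(\hat h).
\end{equation}

Take a private protocol for this task, and fix $j$ and all pairs other than $(P_j,Q_j)$. We build a protocol for $(P_j,Q_j)$ that uses no target labels. Each party keeps each of its records independently with probability $q$. Otherwise, it replaces the record by a draw from its own distribution, $P$ or $Q$, conditioned to lie outside copy $j$. The source flips each kept label with probability $(1-\beta)/2$. The target gives a uniformly random label to each kept point among its first $k$. The parties then run the given protocol.

A changed record is discarded with probability $1-q$, so the new protocol has privacy parameters $\epsilon,q\ds,q\dt$. Its average error under $\Pi$ is thus at least $a'$.

The simulated inputs differ in law from samples of $(P,Q)$ only in the target's labels on copy $j$. The Kullback--Leibler divergence of a sign with mean $\pm\beta$ from a uniform sign is at most $\beta^2$. The divergence of the true inputs from the simulated ones is therefore at most $kq\beta^2$. By Pinsker's inequality, $\E\,\err_{Q_j}(\hat h)\ge a'-\beta\sqrt{kq}$ on the true inputs. Substitute this into \eqref{eq:sum} and let $a'\to a$.
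\end{proof}

We can now prove Theorem~\ref{thm:lower}.

\begin{proof}
(a) We may assume $\Delta\le1$. Fix $\gamma\in(0,1)$ and take $s,\Gamma$ from Lemma~\ref{lem:factor}. Let $\xi=\gamma/(2\Gamma)$, let $\ell\ge16s^2/\gamma$ be even, and take $L$ from Lemma~\ref{lem:exchange} with $r=2^s$. By Proposition~\ref{pr:order}, there is a subdomain, which we identify with $[L]$, on which $\mH$ contains the thresholds.

Take any private protocol on this subdomain, and let $\vu,\vv,f$ be given by Lemma~\ref{lem:factor}. Apply Lemma~\ref{lem:exchange} to $\vu_i^c=\vu((i_1,c_1),\dots,(i_s,c_s))$, for $c\in\{\pm1\}^s$, and $\vv_j=\vv(j)$. This gives a set $I$.

Label the lower half of $I$ by $+1$ and the upper half by $-1$. Let $P$ be uniform on $I$. Let $Q^\pm$ spread mass $(1\pm\kappa)/2$ uniformly on the lower half, and the rest uniformly on the upper half. Since $1-\kappa=1/\rho$ and $1+\kappa\le\rho$, both $(P,Q^+)$ and $(P,Q^-)$ are noiseless tasks.

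We couple the two tasks. Use the same $\tilde S\sim P^s$ in both. Draw $z_1,\dots,z_s$ independently and uniformly from $[0,1]$, and let $j^\pm$ be the tuple of their quantiles under $Q^\pm$. The labels $y^+$ and $y^-$ of the last entries differ with probability $\kappa$. Write $f^\pm=f(\tilde S,j^\pm)$.

Every point has mass at most $2/\ell$ under each of the three distributions. So, except with probability $8s^2/\ell\le\gamma/2$, the $2s$ points of $(\tilde S,j^+)$ are distinct, and so are those of $(\tilde S,j^-)$. On this event, $\ord(j^+)=\ord(z)=\ord(j^-)$, and Lemma~\ref{lem:exchange} gives $|f^+-f^-|\le2\Gamma\xi=\gamma$. As $|f|\le1$, we get $\E|f^+-f^-|\le2\gamma$. Hence
\[
\E[y^+f^+]+\E[y^-f^-]\le\E|y^++y^-|+\E|f^+-f^-|\le2(1-\kappa)+2\gamma .
\]
By Lemma~\ref{lem:factor}, one of the two tasks has $\E[y\hat h(x)]\le1-\kappa+\Delta+2\gamma$. The expected error on it is at least $(\kappa-\Delta)/2-\gamma$. Since $\gamma$ is arbitrary, (a) follows.

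(b) By (a), we can apply Lemma~\ref{lem:dilute} with $d=q=1$, $a=\kappa/4$ and $\beta=\kappa/(8\sqrt{k+1})$. This gives $R(\mH)\ge\beta\kappa/8$.
\end{proof}

\subsection{Proposition~\ref{pr:stack}}

\begin{proof}
Fix $\gamma>0$. A message consists of a Boolean function $g$ of $s$ bits and multiples $z_1,\dots,z_s$ of $\gamma$ in $[0,1+2\gamma]$. The number of messages does not depend on the domain. Let $F_i$ be the distribution function of $f_i(x)$, and let $\hat F_i$ be its empirical version on $T$. The target applies $g$ to the bits $\mathbf{1}[\hat F_i(f_i(x))\le z_i]$.

Suppose that $h^*$ uses $g$ and the thresholds $t_i$. Choose $z_i\in[F_i(t_i)+\gamma,F_i(t_i)+2\gamma]$. If $\|\hat F_i-F_i\|_\infty\le\gamma$, the $i$th bit is wrong only when $f_i(x)>t_i$ and $F_i(f_i(x))\le F_i(t_i)+3\gamma$. Such points have mass at most $3\gamma$. By the Dvoretzky--Kiefer--Wolfowitz inequality, for $m$ large in terms of $\gamma$, this message has expected excess risk at most $4s\gamma$.

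The source splits its records into blocks of size $m+1$. It decodes every message on the first $m$ points of each block and tests the result on the last record. The number of mistakes of each message has sensitivity one, and the source applies the exponential mechanism to it. By Hoeffding's inequality and the accuracy of that mechanism, enough blocks give expected excess risk at most $5s\gamma$. The number of blocks does not depend on the domain.

Now let $\mH$ have VC dimension at most one, on a finite domain. Fix $h_0\in\mH$ and put $\mH_x=\{h:h(x)\ne h_0(x)\}$. Any two of these sets are nested or disjoint, since otherwise two points would be shattered. So the hypotheses can be numbered in such a way that each $\mH_x$ is an interval $[l(x),r(x)]$, possibly empty. The $t$th hypothesis differs from $h_0$ at $x$ exactly when $l(x)\le t\le r(x)$. It is thus a Boolean function of thresholds on the three features $l$, $-r$ and $h_0$.

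In a rooted forest, the paths that start at a root, together with the empty path, have VC dimension at most one. Every path has the form $(C\cup C')\setminus C''$ for three of them, so nine thresholds suffice.
\end{proof}

\subsection{Theorem~\ref{thm:route}}

\begin{proof}
We may assume $\Delta\le1$. Fix $\gamma\in(0,1)$ and take $s,\Gamma$ from Lemma~\ref{lem:factor}. Put $\xi=\gamma/(8\Gamma)$ and $\ell=\lceil8s^2\Gamma/\gamma\rceil$. Let $L>2(\Gamma+4)/\gamma$ be large enough for Lemma~\ref{lem:exchange} with $r=1$. Take any private protocol on the vertices of $G_L$, and let $\vu,\vv,f$ be given by Lemma~\ref{lem:factor}.

Let $\omega=(\omega^+,\omega^-)$ be two independent stationary random walks on $G_L$, indexed by $[L]$. With $c$ uniform in $\{\pm1\}^s$, define, for $i,j\in[L]^s$,
\[
\mathbf{U}_i(\omega)=\E_c\,\vu\big((\omega^{c_1}_{i_1},c_1),\dots,(\omega^{c_s}_{i_s},c_s)\big),\qquad
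\mathbf{V}_j(\omega)=\E_c\,c_s\,\vv\big(\omega^{c_1}_{j_1},\dots,\omega^{c_s}_{j_s}\big).
\]
We regard these as elements of the unit ball of the Hilbert space of vector-valued functions of $\omega$, with inner product $\langle\mathbf{U},\mathbf{V}\rangle=\E_\omega\langle\mathbf{U}(\omega),\mathbf{V}(\omega)\rangle$. Exchanging the two walks preserves the law of $\omega$ and negates $\mathbf{V}_j$. Thus $\E_\omega\mathbf{V}_j=0$.

Suppose first that all entries of $i$ are at most $t$ and all entries of $j$ exceed $t$. The pairs $\omega_t=(\omega_t^+,\omega_t^-)$ form a stationary Markov chain. Its transition operator is the tensor square of the walk operator of $G_L$, so it has norm at most $1/L$ on functions of mean zero. By the Markov property, $\E[\mathbf{V}_j\mid\omega_1,\dots,\omega_t]$ is obtained by applying this operator to $\E[\mathbf{V}_j\mid\omega_{t+1}]$, which has mean zero and norm at most one. Since $\mathbf{U}_i$ is a function of $\omega_1,\dots,\omega_t$, we get $|\langle\mathbf{U}_i,\mathbf{V}_j\rangle|\le1/L$.

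Apply Lemma~\ref{lem:exchange} to the vectors $\mathbf{U}_i$ and $\mathbf{V}_j$. The resulting set $I$ does not depend on $\omega$. Any pair $(i,j)$ with distinct entries in $I$ has the same $\ord(i)$ and $\ord(j)$ as a pair in $I$ of the kind just considered. So $|\langle\mathbf{U}_i,\mathbf{V}_j\rangle|\le1/L+2\xi$ for all such pairs.

Let $P_\omega$ be the law of $(\omega^b_t,b)$, for uniform $t\in I$ and $b\in\{\pm1\}$. Let $\psi(\omega)=\E[y_sf]\in[-1,1]$, where both arguments of $f$ are drawn from $P_\omega$. A uniform pair in $I^s\times I^s$ has a repeated entry with probability at most $2s^2/\ell$. By bilinearity,
\[
\E_\omega\psi(\omega)=\frac{\Gamma}{\ell^{2s}}\sum_{i,j\in I^s}\langle\mathbf{U}_i,\mathbf{V}_j\rangle
\le\Gamma\Big(\frac1L+2\xi+\frac{2s^2}{\ell}\Big)\le\frac\Gamma L+\frac\gamma2 .
\]

Call $\omega$ \emph{good} if $\omega^+$ never backtracks and the two walks share no vertex. The degree and the number of vertices are both at least $L^3$, so $\omega$ is good except with probability $L/L^3+L^2/L^3\le2/L$. If $\psi$ exceeded $\gamma$ at every good $\omega$, its mean would be at least $\gamma-4/L$, contrary to the choice of $L$. Hence some good $\omega$ has $\psi(\omega)\le\gamma$.

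For this $\omega$, the girth condition makes $\omega^+$ a route, and $(P_\omega,P_\omega)$ is a noiseless task for $\Hr$. By Lemma~\ref{lem:factor}, the expected error on it is at least $(1-\Delta)/2-\gamma$.
\end{proof}

\subsection{Corollary~\ref{cor:local}}

\begin{proof}
Keep only the graphs $G_L$ with $L\ge t$. The proof of Theorem~\ref{thm:route} works for all large $L$, so the resulting class is not transferable. Mark any $t$ points. In each $G_L$, the routes that join two marked points have at most $t^2L\le L^3$ edges in total. Together with the marked points, they therefore form a forest. Any route contains the same marked points as its part between the first and the last of them. This part is a path in the forest, possibly empty.

Suppose that a dimension of the stated kind characterized transferability. By Proposition~\ref{pr:stack}, the class of paths in the disjoint union of all finite forests would have dimension less than some $j$. Let $t$ bound the number of points in the patterns for $j$. The class above contains none of these patterns. It would thus have finite dimension, a contradiction.
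\end{proof}

\subsection{Theorem~\ref{thm:rates}}

\begin{proof}
Let $\mathcal{T}$ be the class of thresholds on the positive integers, which has infinite Littlestone dimension. Map the integer $i$ in the $j$th copy to the unit vector in the direction $\mathbf{e}_{2j-1}+i\,\mathbf{e}_{2j}$, and map the extra point to the origin. The weights $(w_{2j-1},w_{2j})=(t_j+1/2,-1)$ realize the threshold $t_j$ on copy $j$. So the linear classifiers contain $\mathcal{T}^{\oplus d}$.

By Theorems~\ref{thm:lower}(a) and~\ref{thm:route}, Lemma~\ref{lem:dilute} applies in both cases with $a=(\theta-q\Delta)/2$. For $R_0$, take $\beta=1$ and $q=\min\{1/d,\ \theta^2/(64(k+\Delta))\}$. Then $a-\sqrt{kq}\ge\theta/2-\theta/128-\theta/8\ge\theta/4$, and $R_0\ge dq\theta/4$. For $R$, take $q=1/d$ and $\beta=(\theta/8)\min\{1,\sqrt{d/k}\}$. Then $a\ge\theta/4$ and $\beta\sqrt{kq}\le\theta/8$, and $R\ge\beta\theta/8$. These give the two lower bounds.

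The upper bound on $R$ is the standard guarantee of empirical risk minimization on the target's labeled records. For $R_0$, we use the one-inclusion predictor, which has expected error at most $v/(N+1)$ from $N$ noiseless records of a class of VC dimension $v$ \cite{hlw}. If $k\ge n\ds$, the target runs it on its own labeled records. Otherwise, the source reveals each record independently with probability $\ds$, and the target runs it on those. Their number $N$ is binomial, and $\E[1/(N+1)]\le1/(n\ds)$. Passing from $P$ to $Q$ multiplies the error by at most $\rho$. In either case, the expected error is at most $2\rho d/\max\{k,n\ds\}\le4\rho d/(k+n\ds)$.
\end{proof}

\end{document}
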